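# When Do Certificates for Sparse Graphs Grow? Edge Deletion versus Arbitrary Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies more edge edits only by adding more noise, which may destroy the graph. We ask when task-independent noise can certify radii that grow with the number $n$ of nodes and still solve every graph classification task with margin $\varepsilon n$ in edit distance up to isomorphism. We answer this for subgraph-closed classes of bounded expansion, up to one narrow family of exceptions.

Suppose that removing an arbitrarily small fraction of the nodes leaves pieces of bounded size, as it does for planar graphs of any degree. Then independent edge deletion suffices. For large $n$, a random sample of any fixed fraction of the edges determines the graph up to $\varepsilon n$ edits, in near-linear time. If instead the pieces must exceed some iterated logarithm of $n$, no noise works, however correlated or data-dependent. For some $\varepsilon$ and infinitely many $n$, vote probability $1-1/N$ with $N\le e^{\sqrt n}$ certifies only $O(\log N)$ deletions, which edge deletion already attains.

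The exceptions have unbounded degree and piece sizes that diverge more slowly than every iterated logarithm. On all other such classes, if any smoothing scheme has growing radii, so does independent edge deletion.

## 1. Introduction

A smoothing distribution has two conflicting jobs. It must hide the attacker's edits, and it must keep whatever the classifier needs. On sparse graphs the conflict is severe, because a small flip probability already buries the true edges under false ones.

Bojchevski, Gasteiger & Günnemann (2020) addressed this by adding edges with probability $p_+$ and deleting them with a separate probability $p_-$. Their certificate is tight for this noise and applies to any model. It does not depend on the size of the graph, so with fixed parameters a million-node graph receives no better guarantee than a small one.

Tightness for one noise distribution leaves the design question open. Could correlated, learned or structure-aware noise give growing certificates where independent noise cannot? Conversely, the choice $p_+=0$ and $p_-\to1$ gives growing certificates for free, but it erases almost every edge. Is anything left to classify?

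We study both questions for graph-level tasks that ignore node names and have a margin linear in $n$. There are two contributions.

1. **Growing certificates.** On fragmentable classes of bounded expansion, which include all minor-free classes, deleting all but a vanishing fraction of the edges preserves every such task. One denoiser serves all tasks.
2. **Limits for all schemes.** On the subgraphs of any large bounded-degree expander, even one in which only sets of size up to $\ln^2 n$ expand, no scheme that preserves every such task beats independent deletion by more than a constant factor in the deletion radius. The same bound holds for adaptive black-box certifiers.

Both results turn on repetition. A fragmentable sparse graph is close to a union of small pieces attached to a few hubs, and almost every piece has many copies on the same hubs. A thin sample suffices to count these copies. An expander instead lets us store linearly many bits in single edges, so that neither renaming nodes nor a small linear number of edits erases them. Any useful noise must reveal a linear amount of this information, and then it also reveals the attacker's edits.

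## 2. Background and Preliminaries

All graphs are finite and simple. For two $n$-node graphs, $d(G,H)$ is the least number of edge additions and deletions that make $G$ isomorphic to $H$. We write $\log^{(j)}$ for the $j$-fold iterated logarithm. Proofs are in Appendix A.

### 2.1 Randomized Smoothing Framework

A *scheme* $\phi$ assigns to each graph $G$ on $[n]$ a distribution $\phi_G$ on some finite set. There is no other restriction. A base classifier $f$, possibly random, labels a sample $\phi(G)\sim\phi_G$, and the smoothed classifier returns the most likely label. As in Lee et al. (2019) and Bojchevski et al. (2020), the tight certificate is

$$\rho_{G,G'}(p)=\min_f\big\{\Pr[f(\phi(G'))=1]\;:\;\Pr[f(\phi(G))=1]\ge p\big\}.$$

*Edge deletion with retention $\theta$* is the sparsity-aware scheme with $p_+=0$ and $p_-=1-\theta$. We denote its output by $G_\theta$. If $G$ and $G'$ differ in $r$ pairs, their samples can be coupled to agree unless one of these pairs is retained. Hence

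$$\rho_{G,G'}(p)\ge p-r\theta. \tag{1}$$

### 2.2 Sparse Graph Classes

A class $\mathcal G$ is *monotone* if it is closed under isomorphism and under deleting nodes and edges. Its members on $[n]$ form $\mathcal G_n$.

The class has *bounded expansion* (Nešetřil & Ossona de Mendez, 2012) if for each $\ell$ there is a constant $c_\ell$ with the following property. Contracting disjoint connected sets of radius at most $\ell$ in a subgraph of a member always gives a graph with at most $c_\ell$ edges per node. We put $\kappa=\max(c_0,1)$. Despite the name, every bounded-degree class qualifies, including classes of expanders.

Let $s(n,\varepsilon)$ be the least $s\ge1$ such that every $G\in\mathcal G$ with at most $n$ nodes splits into components of size at most $s$ after removing at most $\varepsilon|V(G)|$ nodes.

- $\mathcal G$ is *fragmentable* (Edwards & McDiarmid, 1994) if $s(n,\varepsilon)$ is bounded in $n$ for every $\varepsilon>0$.
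- We call $\mathcal G$ *expansive* if, for some $\varepsilon>0$ and some $j$, we have $s(n,\varepsilon)>\log^{(j)}n$ for infinitely many $n$.

A monotone class with balanced separators of size $O(n^{1-\beta})$, for some $\beta>0$, is fragmentable (Lipton & Tarjan, 1980) and has bounded expansion (Dvořák & Norin, 2016). This covers every class that excludes a fixed minor (Alon et al., 1990).

## 3. Threat Model and Main Result

The clean graph lies in $\mathcal G_n$. The attacker may edit any pairs of nodes and may leave the class. A scheme *certifies $r$ edits at level $p$* if $\rho_{G,G'}(p)>1/2$ for all $G\in\mathcal G_n$ and all $G'$ obtained by at most $r$ edits. Certifying $r$ *deletions* is defined in the same way.

Noise that ignores its input certifies everything, so we also need a notion of usefulness. A *task with margin $\varepsilon n$* is a pair $\mathcal T_0,\mathcal T_1\subseteq\mathcal G_n$ with $d(G,H)>\varepsilon n$ for all $G\in\mathcal T_0$ and $H\in\mathcal T_1$. A scheme is *$\varepsilon$-universal* if every such task has a base classifier $f$ with

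$$\Pr[f(\phi(G))=y]\ge0.9\qquad\text{for all }y\in\{0,1\},\ G\in\mathcal T_y .$$

Thus the noise may be designed for the class, and the base classifier may then be trained for the task. We say that $\mathcal G$ *admits growing radii* if, for every $\varepsilon>0$, it has $\varepsilon$-universal schemes that certify $r_n\to\infty$ edits at level $0.9$.

**Theorem 1.** *Let $\mathcal G$ be a monotone class of bounded expansion.*

*(a) If $\mathcal G$ is fragmentable, there is a sequence $\theta_n\to0$ such that edge deletion with retention $\theta_n$ is $\varepsilon$-universal for every fixed $\varepsilon>0$ and all large $n$. It certifies $\lfloor1/(3\theta_n)\rfloor$ edits at level $0.9$.*

*(b) If $\mathcal G$ is expansive, there are $\varepsilon,C>0$ and infinitely many $n$ for which the following holds. For every $10\le N\le e^{\sqrt n}$, no $\varepsilon$-universal scheme certifies $\lfloor C\ln N\rfloor$ deletions at level $1-1/N$.*

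*(c) If $\mathcal G$ has bounded degree and is not expansive, the conclusion of (a) holds with $\theta_n=e^{-\sqrt{\ln n}}$. If it is also fragmentable, then for each $\varepsilon>0$ retention $n^{-c}$ is $\varepsilon$-universal for some $c>0$ and all large $n$.*

**Corollary 1.** *Let $\mathcal G$ be monotone and of bounded expansion, and suppose that it is fragmentable, expansive, or of bounded degree. The following are equivalent:*

1. *$\mathcal G$ admits growing radii.*
2. *$\mathcal G$ admits growing radii by independent edge deletion.*
3. *$\mathcal G$ is not expansive.*

The corollary follows by taking $N=10$ in (b).

## 4. Growing Certificates from Edge Deletion

### 4.1 Reconstruction from a Thin Sample

**Proposition 1.** *Let $\mathcal G$ be monotone, fragmentable and of bounded expansion, and fix $\varepsilon,\theta\in(0,1)$. There is a randomized algorithm $R$ such that, for all large $n$ and all $G\in\mathcal G_n$,*

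$$\mathbb E\,d\big(R(G_\theta),G\big)\le\varepsilon n .$$

*On these inputs it runs in time $O(n\log n)$, with a constant depending on $\mathcal G,\varepsilon,\theta$.*

**No threshold on the retention.** The fraction $\theta$ may be arbitrarily small, so the sample may consist mostly of isolated nodes. We cannot tell which edges were deleted. We recover the graph only up to renaming.

**No retraining.** Let $F$ be any classifier that is constant within distance $10\varepsilon n$ of $G$. By Markov's inequality, the base classifier $F\circ R$ returns $F(G)$ with probability at least $0.9$. The certificate (1) is valid whether or not the input lies in $\mathcal G$.

### 4.2 Pieces and Anchors

The algorithm first selects a set $A$ of high-degree nodes, the *anchors*, whose names it keeps. It then estimates how many small pieces of each shape hang on each set of anchors, and builds that many copies.

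**Proposition 2.** *Let $\mathcal G$ be as in Proposition 1, and fix $\Delta\ge1$ and $\varepsilon,\theta\in(0,1)$. There are a constant $K$ and an $O(n\log n)$-time algorithm with the following property. For every $G\in\mathcal G_n$ and every fixed $A\subseteq[n]$, it maps $(G_\theta,A)$ to a graph $\hat G$ with*

$$\mathbb E\,d(\hat G,G)\le3\varepsilon n+\sum_{v\notin A,\ \deg v>\Delta}\deg v+K\sqrt{n(|A|+1)} .$$

Hubs may touch almost all edges, so they cannot be discarded. Bounded expansion ensures that only $O(|A|+1)$ kinds of attached pieces occur, which gives the last term. The constant $K$ grows quickly with $\Delta$. We therefore choose a long range of degrees that carries few edges, and put the anchors above it.

### 4.3 Comparison with Symmetric Flips

Theorem 1(a) fails for the one-parameter scheme of Lee et al. (2019).

**Proposition 3.** *Let $\mathcal G$ contain all matchings and let $\varepsilon<1/2$. Along even $n$, no sequence of $\varepsilon$-universal independent-flip schemes with $p_+=p_-$ certifies $r_n\to\infty$ edits at level $0.9$.*

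On planar graphs, for example, growing radii are impossible with one flip probability and possible with two.

## 5. Limits of Arbitrary Schemes

### 5.1 Storing Bits in an Expander

Call an $n$-node graph an *$h$-expander* if every set $U$ of at most $\ln^2n$ nodes has at least $h|U|$ leaving edges.

**Proposition 4.** *For all $\Delta$ and $h>0$ there are $\varepsilon,c>0$ with the following property. Every sufficiently large $n$-node $h$-expander of maximum degree at most $\Delta$ has a subgraph $S$ and further edges $e_1,\dots,e_m$, with $m\le n$, such that the spanning subgraphs*

$$G_x=S\cup\{e_j:x_j=1\},\qquad x\in\{0,1\}^m,$$

*satisfy $\Pr_x[d(G_x,G_y)\le3\varepsilon n]\le e^{-cn}$ for uniform $x$ and every $y$.*

An expander can have exponentially many automorphisms, so a direct union bound over renamings fails. We choose a skeleton $S$ that stays well connected under edits but has few branching nodes. It then has few approximate symmetries compared with the number of pendant edges $e_j$ that it carries.

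### 5.2 The Lower Bound

We also cover methods that do not vote. A *black-box certifier* with radius $r$ is a randomized algorithm that receives $G$, queries an isomorphism-invariant binary classifier $f$ adaptively on $n$-node graphs, and returns a label or abstains. It must meet two conditions.

- *Soundness.* For no $f$ do two graphs at most $r$ edits apart receive different labels, each with probability above $1/2$.
- *Completeness.* If $G\in\mathcal G_n$ and $f$ equals $y$ within distance $\varepsilon n$ of $G$, it returns $y$ with probability at least $0.9$.

**Proposition 5.** *For all $\Delta$ and $h>0$ there are $\varepsilon,C>0$ such that the following holds for large $n$. Let $\mathcal G_n$ contain all spanning subgraphs of an $n$-node $h$-expander of maximum degree at most $\Delta$. Let $10\le N\le e^{\sqrt n}$ and $r=\lfloor C\ln N\rfloor$. Then no $\varepsilon$-universal scheme certifies $r$ deletions at level $1-1/N$, and no black-box certifier with at most $N$ queries has radius $r$.*

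**Proposition 6.** *Every expansive monotone class of bounded expansion contains arbitrarily large $h$-expanders of maximum degree at most $\Delta$, for some $h>0$ and $\Delta$.*

**The order $\log N$ is attained.** Take $p_+=0$ and $p_-=\varepsilon/(20\kappa)$. With probability at least $0.9$ this deletes at most $\varepsilon n/2$ edges, so it is $\varepsilon$-universal. After $r$ deletions we have $\phi_{G'}\le p_-^{-r}\phi_G$ pointwise. The scheme therefore certifies $r$ deletions at level $1-1/N$ whenever $p_-^{-r}<N/2$.

## 6. Related Work

Randomized smoothing was developed by Lecuyer et al. (2019) and Cohen et al. (2019). Gao et al. (2020) and Wang et al. (2021) also apply it to graphs, and Schuchardt et al. (2023) extend sparsity-aware certificates to graph edit distance. These works analyze a given noise distribution. The limits shown by Blum et al. (2020) and Yang et al. (2020) concern additive noise and $\ell_p$ attacks. Placing a denoiser before a fixed classifier is the approach of Salman et al. (2020).

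The closest result to Proposition 1 is due to Newman & Sohler (2013): a bounded-degree hyperfinite graph is determined up to few edits by its neighborhood statistics. Basu et al. (2021) give a quantitative account for planar graphs. We reuse their piece counts, together with a local partition in the style of Hassidim et al. (2009). Those results assume bounded degree and access to intact neighborhoods, and Proposition 1 needs neither. Fichtenberger et al. (2019) prove a partial converse for property testing, which concerns queries to the graph and does not bound smoothing certificates.

Reweighting sampled subgraphs is classical (Frank, 1978; Klusowski & Wu, 2018). For unions of stars, our problem resembles learning an unlabeled distribution from few samples (Valiant & Valiant, 2011). Inverting erasures by duality and complex analysis follows Moitra & Saks (2013). Lemma 1 below is a standard argument (Gajarský et al., 2017). The proof of Proposition 5 combines small-set expansion (see O'Donnell, 2014) with a soft-covering argument in the spirit of Wyner (1975).

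## 7. Conclusion

For the classes in Corollary 1 and tasks with linear margin, whether certificates can grow is decided by the structure of the graphs, and independent edge deletion achieves growth whenever any noise does. On expanders, larger certificates must use something this setting excludes, such as task-specific noise or access to the model's internals.

## A. Proofs

We repeatedly use one count. A node lies in at most $(k+1)^{2\ell}$ connected sets of at most $\ell$ nodes whose degrees are all at most $k$. Indeed, each such set is traced by a walk of $2\ell$ steps that may pause.

### A.1 Two Lemmas

**Lemma 1.** *Let $\mathcal G$ have bounded expansion and fix $\ell,k$. For $G\in\mathcal G$ and $A\subseteq V(G)$, consider the connected sets $W\subseteq V(G)\setminus A$ of at most $\ell$ nodes, all of degree at most $k$. Call the set of nodes of $A$ adjacent to $W$ its trace. Then there are $O(|A|+1)$ distinct traces.*

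*Proof.* Choose one set per trace. Each meets boundedly many others, so we can select a constant fraction of them that are pairwise disjoint.

Process the selected sets in turn while building a graph $H$ on $A$, initially edgeless. If the trace of $W$ contains two nodes $a,b$ that are not yet adjacent in $H$, add $ab$ and contract $W$ into $a$. The contracted sets have radius at most $\ell$. So every subgraph of $H$ has at most $c_\ell$ edges per node, and at most $c_\ell|A|$ sets are contracted.

The trace of every other selected set is a clique of $H$. Since $H$ is $2c_\ell$-degenerate, it has at most $4^{c_\ell}|A|+1$ cliques. $\square$

**Lemma 2.** *Let $P$ be a polynomial that is positive on the nonnegative integers, and let $\theta\in(0,1)$ and $\eta>0$. There is a finitely supported function $w$ with*

$$\sum_{e\ge0}P(e)\,\big|\mathbb E\,w(\mathrm{Bin}(e,\theta))-\mathbf 1[e=0]\big|\le\eta .$$

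*Proof.* The sequences $b_j(e)=\Pr[\mathrm{Bin}(e,\theta)=j]$ lie in the weighted space $\ell^1(P)$. It suffices to show that their span is dense.

Suppose a bounded sequence $\beta$ satisfies $\sum_e\beta_eP(e)b_j(e)=0$ for all $j$. The series $\Phi(z)=\sum_e\beta_eP(e)z^e$ is analytic in the unit disc, and the $j$-th sum equals $\theta^j\Phi^{(j)}(1-\theta)/j!$. Hence $\Phi=0$ and $\beta=0$. Density follows from the Hahn–Banach theorem. $\square$

### A.2 Proof of Proposition 2

Implicit constants may depend on $\mathcal G,\Delta,\varepsilon,\theta$. Let $J$ be the subgraph induced by the nodes outside $A$ whose degree in $G$ is at most $\Delta$.

The *type* of a node set outside $A$ is its induced graph, with each node labeled by its set of neighbors in $A$, up to label-preserving isomorphism.

**Step 1: a local partition.** Let $s\ge s(n,\varepsilon/(4\Delta))$ be a constant. Call a connected set $U$ of at most $s$ nodes *light* in a graph if at most $\varepsilon|U|$ edges leave it.

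Every subgraph of $J$ on $n'$ nodes has a partition into connected parts of size at most $s$ that cuts at most $\varepsilon n'/4$ edges. To get it, fragment the subgraph and treat the removed nodes as singletons. The boundaries of the parts sum to at most $\varepsilon n'/2$, so light sets cover at least half of the nodes.

Put $B=s(\Delta+1)^{2s}$ and $T=\lceil2B\ln(\Delta/\varepsilon)\rceil$, and run $T$ rounds on $J$. In each round, give the light sets of the remaining graph independent uniform ranks. Every light set that precedes all other light sets meeting it becomes a *piece* and is removed. Nodes left at the end become singleton pieces.

A light set is selected with probability at least $1/B$. So each round shrinks the expected number of nodes by a factor of at most $1-1/(2B)$, and at most $\varepsilon n/\Delta$ nodes remain in expectation. Removing light sets cuts at most $\varepsilon n$ edges. In expectation, at most $2\varepsilon n$ edges of $J$ therefore join different pieces.

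Let $Y(\tau)$ be the number of pieces of type $\tau$. Whether $U$ becomes a piece depends only on the graph and the ranks within distance $D=2sT$ of $U$. There are $O(n)$ such events, each independent of all but $O(1)$ others, so $\sum_\tau\operatorname{Var}Y(\tau)=O(n)$.

Each trace has bounded size and so supports boundedly many types. By Lemma 1, only $O(|A|+1)$ types can occur. Cauchy–Schwarz gives

$$\mathbb E\|Y-\mathbb EY\|_1=O\big(\sqrt{n(|A|+1)}\big). \tag{2}$$

**Step 2: piece counts are linear in subgraph counts.** Let $q_J(U)$ be the probability that $U$ becomes a piece when the procedure runs on $J$. For connected $U$ and $W\supseteq U$, define

$$c(U,W)=\sum_{U\subseteq W'\subseteq W}(-1)^{|W\setminus W'|}\,q_{J[W']}(U).$$

Möbius inversion gives $q_J(U)=\sum_{W\supseteq U}c(U,W)$.

If some $v\in W$ is farther than $D$ from $U$ in $J[W]$, the terms with and without $v$ cancel. So $c(U,W)$ vanishes unless $W$ is connected and has at most $\ell=s(\Delta+1)^D$ nodes. It depends only on the pair $(J[W],U)$, and $|c(U,W)|\le2^\ell$.

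Let $X(\sigma)$ count the connected sets of $J$ of type $\sigma$ with at most $\ell$ nodes. We obtain

$$\mathbb EY=\Lambda X,\qquad\|\Lambda\|_{1\to1}\le4^\ell, \tag{3}$$

where the linear map $\Lambda$ does not depend on $G$.

**Step 3: estimating $X$.** A *frame* is a pair $(W,H)$ such that:

- $W$ is a nonempty set of at most $\ell$ nodes outside $A$;
- $H$ is a set of edges of $G$, each touching $W$;
- the edges of $H$ inside $W$ connect $W$;
- each node of $W$ lies in at most $\Delta$ edges of $H$.

Its type is the type of $W$ in the graph $H$. Its *excess* is the number of edges of $G\setminus H$ touching $W$. The frames of excess zero correspond exactly to the sets counted by $X$.

In a frame of excess $e$, all nodes of $W$ have degree at most $\Delta+e$ in $G$. There are thus at most $nP(e)$ such frames, where $P(e)=(\Delta+e+1)^{(\Delta+2)\ell}$.

Take $w$ from Lemma 2, with $\eta$ to be fixed below. With $Z=G_\theta$, define

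$$\hat X(\sigma)=\sum_{(W,H)\text{ of type }\sigma}\theta^{-|H|}\,\mathbf 1[H\subseteq Z]\;w\big(\#\{\text{edges of }Z\setminus H\text{ touching }W\}\big).$$

This is a function of $(Z,A)$ alone. A frame of excess $e$ contributes mean $\mathbb Ew(\mathrm{Bin}(e,\theta))$. Its absolute mean is $\mathbb E|w(\mathrm{Bin}(e,\theta))|$, which decays exponentially in $e$ because $w$ has finite support. So there is a constant $e_0$ such that the frames of excess above $e_0$ contribute at most $\eta n$ in expected $\ell^1$ norm.

The remaining frames have total bias at most $\eta n$, by Lemma 2. Their terms are bounded, and two terms are independent unless their node sets meet or are adjacent. All their nodes have degree at most $\Delta+e_0$, so the variances over all types sum to $O(n)$. By Lemma 1 they have $O(|A|+1)$ types. Hence

$$\mathbb E\|\hat X-X\|_1\le2\eta n+O\big(\sqrt{n(|A|+1)}\big). \tag{4}$$

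**Step 4: building the graph.** Round each entry of $\Lambda\hat X$ to the nearest nonnegative integer, giving $\hat Y$. Since $Y$ is a nonnegative integer vector,

$$t:=\|\hat Y-Y\|_1\le2\|\Lambda\hat X-Y\|_1 .$$

Create $\hat Y(\tau)$ disjoint copies of each type $\tau$, attached to the anchors named in its labels. Discard copies until they fit on $n-|A|$ nodes, which takes at most $st$ discards. Pad with isolated nodes to obtain $\hat G$.

Let $G^\circ$ keep the edges of $G$ that lie inside a piece or join a piece to $A$. Match each anchor to itself, and match copies to pieces of equal type. At most $(s+1)t$ copies and pieces stay unmatched, and each touches at most $\Delta s$ edges. So $d(\hat G,G^\circ)\le\Delta s(s+1)t$.

Every other edge of $G$ joins two pieces, lies inside $A$, or touches a node outside $A$ of degree above $\Delta$. At most $\kappa|A|\le\kappa\sqrt{n|A|}$ edges lie inside $A$. The claimed bound now follows from Step 1 and (2)–(4), with $\eta=\varepsilon/(4^{\ell+1}\Delta s(s+1))$.

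The partition itself is used only in the analysis. A frame with a nonzero term has bounded degrees in $Z$, so there are $O(n)$ such frames. They can be listed and grouped by type in time $O(n\log n)$. Applying $\Lambda$ takes constant work per type, followed by another sort. $\square$

### A.3 Proof of Proposition 1

Let $(1-\vartheta)^2=1-\theta$. The union of two independent copies of $G_\vartheta$ has the law of $G_\theta$, and their conditional law given the union does not depend on $G$. We can therefore split the input into independent samples $Z',Z$ with retention $\vartheta$.

Set $\Delta_1=1$. Given $\Delta_i$, let $K_i$ be the constant of Proposition 2 for $(\Delta_i,\varepsilon,\vartheta)$. Choose $\Delta_{i+1}>\Delta_i$ so large that

$$K_i\sqrt{4\kappa/(\vartheta\Delta_{i+1})}\le\varepsilon\qquad\text{and}\qquad2\kappa e^{-\vartheta\Delta_{i+1}/8}\le\varepsilon .$$

Draw $i$ uniformly from $\{1,\dots,\lceil2\kappa/\varepsilon\rceil\}$. Let $A$ consist of the nodes of degree at least $\vartheta\Delta_{i+1}/2$ in $Z'$. Apply Proposition 2 to $(Z,A)$ with $\Delta=\Delta_i$, conditionally on $i$ and $Z'$.

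The degrees of $G$ sum to at most $2\kappa n$. This gives three bounds.

- We have $|A|\le4\kappa n/(\vartheta\Delta_{i+1})$, so the last term in Proposition 2 is at most $\varepsilon n+K_i\sqrt n$.
- On average over $i$, the degrees in $(\Delta_i,\Delta_{i+1}]$ sum to at most $\varepsilon n$.
- By Chernoff's bound, a node of larger degree misses $A$ with probability at most $e^{-\vartheta\Delta_{i+1}/8}$. Such nodes contribute at most $\varepsilon n$ in expectation.

The expected error is at most $6\varepsilon n+O(\sqrt n)$. Rescaling $\varepsilon$ finishes the proof. $\square$

### A.4 Proof of Proposition 3

Let $p$ be the flip probability. If $|1-2p|\ge\delta$, a vote over $O(\delta^{-2})$ edited pairs distinguishes the two graphs with errors below $0.1$. Growing radii therefore force $p\to1/2$, and so $\chi=(1-2p)^2/(p(1-p))\to0$.

The edgeless graph and the perfect matchings form a task with margin $\varepsilon n$. Consider the likelihood ratio of a noisy uniform perfect matching to the noisy edgeless graph. For independent uniform perfect matchings $M,M'$, its second moment is

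$$\mathbb E(1+\chi)^{|M\cap M'|}=\sum_{k=0}^{n/2}\chi^k\binom{n/2}{k}\prod_{i<k}\frac1{n-2i-1}\le e^\chi\to1 .$$

The total variation distance between the two laws thus tends to zero. Universality requires it to be at least $0.8$. $\square$

### A.5 Proof of Proposition 4

Assume $\Delta\ge3$ and $h\le1$. Call a node set *small* if it has at most $\ln^2n$ nodes. If disjoint small sets cover $u$ nodes, at least $hu/2$ distinct edges leave them.

Put $\gamma=h/(8\Delta^3)$, $\beta=h\gamma/16$ and $b=8\Delta/\beta$. Choose integers $t$ and then $L$ with

$$\frac{t\gamma}{8\Delta}-2b\ge3+4b\log_2(\Delta!),\qquad L\ge\max\Big\{\frac8\beta,\ \frac{2(\Delta^t+2)}\gamma\Big\}. \tag{5}$$

Write $\nu=n/L$.

**Step 1: clusters.** Cut all edges at nodes of degree at least 3. The remaining paths and cycles can be split into small sets by $o(n)$ further cuts. At least $hn/2$ edges must have been cut in total, so at least $hn/(4\Delta)$ nodes have degree at least 3.

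Greedily choose at least $\gamma n$ of these nodes at pairwise distance at least 3. Their stars are disjoint, so they extend to a maximal spanning forest. By expansion, no tree of this forest is small.

A tree with more than $2\Delta L$ nodes has an edge with at least $L$ nodes on each side. We can therefore split the forest into at most $\nu$ subtrees, the *clusters*, each with between $L$ and $2\Delta L$ nodes.

Call a cluster *rich* if it contains a path with $t$ interior nodes of degree at least 3 in the cluster tree, and fix one such path. Any other cluster has at most $\Delta^t$ nodes of degree at least 3, as one sees by rooting it at a leaf. Splitting changed the degrees of at most $2\nu$ nodes. So rich clusters contain at least $\gamma n-(\Delta^t+2)\nu\ge\gamma n/2$ nodes.

**Step 2: links.** Select each edge between different clusters independently with probability $8/(\beta L)$, and call the selected edges *links*.

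If a union of clusters has at least $\beta n$ leaving edges, the expected number of leaving links is at least $8\nu$. By Chernoff's bound, fewer than $4\nu$ links leave it with probability at most $e^{-\nu}$. There are at most $2^\nu$ unions. The expected total number of links is at most $b\nu/2$. We can thus fix at most $b\nu$ links such that

$$\text{every union of clusters with at least }\beta n\text{ leaving edges has at least }4\nu\text{ leaving links.} \tag{6}$$

The endpoints of links are *ports*.

**Step 3: the skeleton.** In each rich cluster, take the smallest subtree containing its ports and its fixed path. In every other cluster, take the smallest subtree containing its ports and one arbitrary node. Let $S$ be the union of these subtrees and the links.

If a cluster has $k$ ports, its subtree has at most $k+2$ leaves, and so at most $k$ nodes of degree at least 3. Counting the ports as well, $S$ has at most $4b\nu$ nodes of degree at least 3.

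In a rich cluster with $k$ ports, at least $t-k$ interior nodes of the fixed path have a cluster edge leading out of the subtree. Choose one such edge at each of these nodes. These are the edges $e_j$, and $a_j$ denotes the endpoint of $e_j$ in $S$. The outer endpoints are distinct because clusters are trees, so $m\le n$.

In every $G_y$, nodes outside $S$ have degree at most 1, and the nodes of $S$ induce exactly $S$.

**Step 4: few edits leave large blocks.** Set $3\varepsilon=1/(2\Delta^2L^2)$ and fix $y$. Suppose a bijection $\pi$ maps $G_x$ to $G_y$ with at most $3\varepsilon n$ mismatched pairs.

Call a cluster *damaged* if it contains an endpoint of a mismatched pair. There are at most $\nu/(\Delta^2L)$ damaged clusters. Each touches at most $2\Delta^2L$ edges, so at most $2\nu$ links touch damaged clusters.

Group the clusters into *blocks*. Each damaged cluster is its own block, and the undamaged clusters are grouped into connected components along links. Every link between different blocks touches a damaged cluster.

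Suppose that small blocks cover at least $\gamma n/4$ nodes. Then at least $2\beta n$ edges join different blocks. A random bipartition of the blocks shows that some union of blocks has at least $\beta n$ leaving edges. At most $2\nu$ links leave it, contradicting (6).

The other blocks, which we call *large*, therefore contain at least $\gamma\nu/(8\Delta)$ rich clusters. These carry at least $(t\gamma/(8\Delta)-2b)\nu$ of the edges $e_j$. Large blocks are undamaged, and there are at most $n/\ln^2n$ of them.

**Step 5: counting.** In each large block, let the *core* be the subgraph of $S$ induced by the nodes of degree at least 2 in $S$. It is connected and contains every $a_j$ of the block.

On undamaged clusters, $\pi$ preserves neighborhoods. Core nodes are thus mapped to nodes of degree at least 2 in $G_y$, which lie in $S$. So $\pi$ restricts to an injective homomorphism from the union of the cores into $S$. This restriction determines every bit in a large block, because

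$$x_j=\deg_{G_y}(\pi(a_j))-\deg_S(a_j).$$

There are at most $2^\nu$ choices for the set of damaged clusters, and this set determines the cores. Fix a rooted spanning tree of each core and reveal $\pi$ from the roots outward. Each root has at most $n$ images.

At a node $v$, the images of its children are distinct neighbors of $\pi(v)$ in $S$, different from the image of its parent. There are at most $\Delta!$ options. There is at most one option unless $v$ is a root or $\pi(v)$ has degree at least 3 in $S$. By injectivity, the latter happens at most $4b\nu$ times. For large $n$, the number of restrictions is thus at most

$$(n\,\Delta!)^{n/\ln^2n}(\Delta!)^{4b\nu}\le2^\nu(\Delta!)^{4b\nu}.$$

By (5), the fraction of strings $x$ that admit such a $\pi$ is at most

$$2^{2\nu}\,(\Delta!)^{4b\nu}\,2^{-(t\gamma/(8\Delta)-2b)\nu}\le2^{-\nu}.$$

Take $c=(\ln2)/L$. $\square$

### A.6 Proof of Proposition 5

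**Lemma 3.** *Let $x\in\{0,1\}^m$ be uniform, and obtain $x'$ by clearing each 1 independently with probability $\lambda\in(0,1)$. Let $u_x,v_x$ be nonnegative functions on a finite set, each with total mass at most $\mu$. Suppose that $\Pr_x[u_x(z)>0]\le a$ for every $z$. Then*

$$\mathbb E\sum_z\sqrt{u_x(z)\,v_{x'}(z)}\le\mu\,a^{\lambda/2}.$$

*Proof.* Given $x'$, draw $x''$ independently from the conditional law of $x$. Then $x$ and $x''$ are uniform, and their coordinates disagree independently with probability $\lambda/(1+\lambda)$. Their correlation is $\varrho=(1-\lambda)/(1+\lambda)$.

Fix $z$ and put $F(x)=\sqrt{u_x(z)}$. The hypercontractive inequality states that $\mathbb E[F(x)F(x'')]\le\|F\|_{1+\varrho}^2$ (O'Donnell, 2014, Chapter 9). With Hölder's inequality and $2/(1+\varrho)=1+\lambda$, it gives

$$\mathbb E\big[\mathbb E[F(x)\mid x']^2\big]=\mathbb E[F(x)F(x'')]\le a^\lambda\,\mathbb Eu_x(z).$$

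Hence $\mathbb E\sqrt{u_x(z)v_{x'}(z)}\le a^{\lambda/2}\sqrt{\mathbb Eu_x(z)\,\mathbb Ev_{x'}(z)}$. Sum over $z$ and apply Cauchy–Schwarz. $\square$

Take $\varepsilon$, $c$ and the graphs $G_x$ from Proposition 4. The case $x=y$ shows that $m\ge cn$. Since $r=O(\sqrt n)$, we have $\lambda:=r/(100m)<1$ for large $n$.

Draw $(x,x')$ as in Lemma 3. With probability at least $0.99$, the graph $G_{x'}$ arises from $G_x$ by at most $r$ deletions. The law of $x'$ has density at most $(1+\lambda)^m\le e^r$ with respect to the uniform law.

**Universal schemes reveal their input.** Write $\phi_x=\phi_{G_x}$, $Q=\mathbb E\phi_x$, $Q'=\mathbb E\phi_{x'}$ and $\Gamma=e^{cn/8}$. Call $z$ *telling* for a string $y$ if $\phi_y(z)>\Gamma Q(z)$. Let $q$ be the probability that a sample from $\phi_{x'}$ is not telling for $x'$. We claim that $q\le0.2+o(1)$.

Draw $M=\lceil e^{cn/4}\rceil$ independent copies $y_1,\dots,y_M$ of $x'$, and independent uniform signs $\xi_i$. With probability at least $1-M^2e^{r-cn}=1-o(1)$, the graphs $G_{y_i}$ are pairwise more than $\varepsilon n$ apart. The signs then define a task. Testing against the mean $\pm1$ output of its base classifier gives

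$$\mathbb E\Big\|\sum_i\xi_i\phi_{y_i}\Big\|_1\ge(0.8-o(1))M .$$

The telling parts of the $\phi_{y_i}$ contribute at most $(1-q)M$ to the left side. By a second-moment bound at each $z$, the other parts contribute at most

$$\sum_z\sqrt{M\,\Gamma Q(z)\,Q'(z)}\le\sqrt{M\Gamma}=o(M).$$

This proves the claim.

**Their certificates fail.** Let $E=\{z:\phi_{x'}(z)\le N\phi_x(z)\}$. Then $\phi_x(E)\ge1-1/N$, so

$$\rho_{G_x,G_{x'}}(1-1/N)\le\phi_{x'}(E).$$

Put $u_x(z)=\phi_x(z)\,\mathbf 1[\phi_x(z)>\Gamma Q(z)/N]$. By Markov's inequality, $\Pr_x[u_x(z)>0]\le N/\Gamma\le e^{-cn/9}$.

If $z\in E$ is telling for $x'$, then $u_x(z)=\phi_x(z)$, and therefore $\phi_{x'}(z)\le\sqrt{Nu_x(z)\phi_{x'}(z)}$. Lemma 3 and $m\le n$ give

$$\mathbb E\,\rho_{G_x,G_{x'}}(1-1/N)\le q+\sqrt N\,e^{-cr/1800}\le0.24$$

once $C$ and then $n$ are large. So with probability above $1/2$, at most $r$ edges are deleted and the certificate is at most $1/2$.

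**Adaptive certifiers.** Let $z$ range over isomorphism classes of $n$-node graphs. Let $f_x$ be the indicator of the ball of radius $\varepsilon n$ around $G_x$. Define two functions.

- If $d(z,G_x)\le3\varepsilon n/2$, let $u_x(z)$ be the probability that the certifier queries $z$ on input $G_x$ with the constant oracle $0$. Otherwise let $u_x(z)=0$.
- If $f_x(z)=1$, let $v_x(z)$ be the probability that it queries $z$ on input $G_x$ with oracle $f_x$. Otherwise let $v_x(z)=0$.

Both have mass at most $N$. For fixed $z$, the graphs $G_x$ with $u_x(z)>0$ are pairwise within $3\varepsilon n$. So Lemma 3 applies with $a=e^{-cn}$, and its bound is at most $Ne^{-cr/200}\le0.05$ for large $C$. Hence some pair $(x,x')$ differs by at most $r\le\varepsilon n/2$ deletions and satisfies

$$\sum_z\min\{u_x(z),v_{x'}(z)\}\le0.1 .$$

Set $f(z)=\mathbf 1[v_{x'}(z)>u_x(z)]$. Every $z$ with $f(z)=1$ lies within $3\varepsilon n/2$ of $G_x$. So on input $G_x$, replacing the oracle $0$ by $f$ changes the run with probability at most $\sum_{f(z)=1}u_x(z)\le0.1$. On input $G_{x'}$, replacing $f_{x'}$ by $f$ changes the run with probability at most $\sum_{f(z)=0}v_{x'}(z)\le0.1$.

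By completeness, the certifier with oracle $f$ returns $0$ on $G_x$ and $1$ on $G_{x'}$, each with probability at least $0.8$. This contradicts soundness. $\square$

### A.7 Proof of Proposition 6

Suppose there are no such expanders. Fix $\varepsilon$ and $j$, and put $\Delta=\lceil4\kappa/\varepsilon\rceil$ and $h=\varepsilon/(2j+2)$. Then there is $n_1$ such that every member with maximum degree at most $\Delta$ and $k\ge n_1$ nodes has a nonempty set $U$ of at most $\ln^2k$ nodes with fewer than $h|U|$ leaving edges.

Repeatedly splitting off such sets divides any $k$-node member of degree at most $\Delta$ into parts of size at most $\max(n_1,\ln^2k)$. This cuts at most $hk$ edges.

Let $G\in\mathcal G$ have $k\le n$ nodes. Remove its at most $\varepsilon k/2$ nodes of degree above $\Delta$. Apply the splitting $j+1$ times, each time to all current parts, and remove one endpoint of every cut edge. At most $\varepsilon k$ nodes are removed in total. The components have size $O((\log^{(j+1)}n)^2)$, which is at most $\log^{(j)}n$ for large $n$. So $\mathcal G$ is not expansive. $\square$

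### A.8 Proof of Theorem 1

Reconstruction with expected error at most $\varepsilon n/20$ implies $\varepsilon$-universality. Indeed, the error is then at most $\varepsilon n/2$ with probability at least $0.9$, and in that case the nearer of $\mathcal T_0,\mathcal T_1$ is the correct class.

(a) By Proposition 1, for each $k\ge2$ there is $n_k$ such that retention $1/k$ is $(1/k)$-universal for $n\ge n_k$. Take the $n_k$ increasing, and set $\theta_n=1/k$ for $n_k\le n<n_{k+1}$. The radius follows from (1).

(b) Combine Propositions 5 and 6.

(c) Let $\Delta$ bound the degrees. Run the proof of Proposition 2 with $A=\emptyset$, $s=s(n,\varepsilon/(4\Delta))$ and $w(j)=(1-1/\theta)^j$. Then $\mathbb Ew(\mathrm{Bin}(e,\theta))=\mathbf 1[e=0]$, so $\hat X$ is unbiased and no frames need to be set aside.

In the following bounds, implicit constants depend only on $\Delta$ and $\varepsilon$. At most $\Delta\ell$ edges touch a frame, so every term of $\hat X$ has absolute value at most $\theta^{-\Delta\ell}$. The number of types, the number of terms per node, and the number of dependencies per term in (2) and (4) are all $2^{O(\ell^2)}$. Hence

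$$\mathbb E\,d(\hat G,G)\le2\varepsilon n+2^{O(\ell^2)}\,\theta^{-\Delta\ell}\sqrt n,\qquad\ell\le\exp\exp(O(s)).$$

If $\mathcal G$ is not expansive, then $s\le\log^{(4)}n$ for large $n$, and so $\ell=(\ln n)^{o(1)}$. With $\theta=e^{-\sqrt{\ln n}}$, the last term is $n^{1/2+o(1)}$. If $\mathcal G$ is fragmentable, we can take $\ell$ constant, and $\theta=n^{-1/(4\Delta\ell)}$ makes the last term $O(n^{3/4})$. Rescaling $\varepsilon$ finishes the proof. $\square$

## B. Limitations

Theorem 1 does not decide classes of unbounded degree that are neither fragmentable nor expansive. For classes without bounded expansion, Proposition 5 still applies whenever they contain large bounded-degree expanders, but we prove no positive result.

Corollary 1 concerns whether the radius grows. We do not claim that edge deletion achieves the best rate of growth, and for unbounded degrees we give no explicit rate. The constants in the denoiser are very large, so Proposition 1 is not a practical method.

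Finally, the results concern graph-level tasks with linear margin. The lower bound applies to noise that must serve all such tasks, so it does not rule out large certificates for one task or one restricted architecture.
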